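# The mirror correction under dependent errors: where it breaks down and what can replace it

Claude

*Autonomous unpublished manuscript*

## Abstract

Jansen (2014) corrects Mallows' $C_p$ for the selection bias, or mirror effect, of hard thresholding, and conjectures that the correction survives dependence among the errors. This paper determines how much dependence the minimizer of the corrected criterion tolerates. There are $n$ signal-plus-noise observations, at most $n^\gamma$ nonzero means with $0<\gamma<1$, and normal errors of unit variance. A fraction $\rho$ of the error variance may be arbitrarily correlated, while the rest has a correlation matrix of norm at most $b$.

As $\rho\to0$, the corrected criterion asymptotically matches the best fixed threshold, up to a remainder $O(b\log^2n)+n(2+\sqrt3)^{-\{1+o(1)\}/\sqrt\rho}$. Equicorrelated errors attain the second term from $\rho=\log^2(2+\sqrt3)/\log^2n$ onwards, so this is the breakdown point. Penalties depending only on the model size leave a remainder of at least $n^{\gamma-o(1)}$ once $\rho\gg\log\log n/\log n$. For fixed $\rho$ and $b=n^\alpha$ with $0\le\alpha\le\gamma$, the smallest remainder of any estimator is $n^{\max\{\alpha,\,1-(1-\gamma)/\rho\}+o(1)}$. It is attained by a threshold rule that uses $\gamma$, but neither $b$ nor $\rho$.

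**Key words and phrases:** Correlated errors, Hard thresholding, Lower bound, Mallows' $C_p$, Oracle inequality, Sparsity.

## 1 Introduction

This paper studies the selection of a sparse model, without shrinkage, when the errors have an unknown correlation. For independent errors, Jansen (2014) approximates the bias that selection induces in Mallows' $C_p$ by a term involving only the threshold and the error density. In Remark 2 of his Supplementary Material he conjectures that the approximation also holds for dependent errors. At a fixed threshold dependence is irrelevant, since the expected criterion and the prediction error both depend on marginal distributions only. We therefore examine the conjecture in the form that matters for selection: does the minimizer of the criterion still predict as well as the best threshold?

The answer is positive for short-range dependence, and for long-range dependence with convex, polynomially decaying correlations. It turns negative at a common correlation of order $1/\log^2n$, and we find the exact constant. This is far below the order $1/\log n$ in the condition of Berman (1964), under which a stationary normal sequence has the same limiting maximum as an independent one. We give a stationary sequence satisfying that condition for which the corrected criterion has total prediction error at least $n^{1-o(1)}$, even without any signal.

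The failure raises the question of what other methods can achieve. Penalties on the model size, such as those of Abramovich et al. (2006) and Birgé and Massart (2007), also fail at a correlation tending to zero. Yet a constant correlation can be tolerated. For signals with at most $n^\gamma$ nonzeros, the limit for all estimators is reached when a fraction $1-\gamma$ of the error variance is arbitrarily correlated.

For independent errors, Abramovich et al. (2006) prove that false discovery rate thresholding is adaptively minimax. Jiang and Zhang (2013) match the best soft threshold signal by signal, and Deledalle et al. (2013) estimate the risk of hard thresholding consistently. For correlated errors, Johnstone and Silverman (1997) and Johnstone (1999) analyze wavelet thresholding with universal thresholds and unbiased risk estimates. Kotekal and Gao (2023) find minimax rates under equicorrelation. Han and Zhang (2026) compare empirical Bayes estimators with the marginal Bayes rule in terms of an effective sample size. It is known from multiple testing that a latent factor distorts tail counts (Efron, 2007; Finner et al., 2007), and this is the mechanism behind our examples. To our knowledge, neither the breakdown point nor the optimal remainder has been determined before.

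## 2 The mirror correction under dependence

### 2.1 Model and benchmark

We observe
$$Y=\beta+\varepsilon,\qquad \varepsilon\sim N(0,\Sigma),$$
where $\Sigma$ is an unknown $n\times n$ correlation matrix. Throughout, $\gamma\in(0,1)$ is fixed, $\mathcal B_\gamma$ is the set of vectors with at most $n^\gamma$ nonzeros, and $\ell=\log n$. The variable $W$ is standard normal, with density $\phi$ and upper tail $\bar\Phi$.

**Definition 1** *For $b\ge1$ and $0<\rho\le1$, the class $\mathcal C(b,\rho)$ consists of the matrices $(1-\rho)\Sigma_1+\rho\Sigma_2$, where $\Sigma_1$ and $\Sigma_2$ are correlation matrices and the largest eigenvalue of $\Sigma_1$ is at most $b$.*

The class grows with $b$ and with $\rho$. Its members can be represented as
$$\varepsilon=(1-\rho)^{1/2}Z+\xi,\qquad Z\sim N(0,\Sigma_1),\quad \xi\sim N(0,\rho\Sigma_2), \tag{1}$$
with $Z$ and $\xi$ independent. The component $\xi$ may contain any number of latent factors.

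Hard thresholding is $\widehat\beta_{\lambda,i}=Y_iI(|Y_i|\ge\lambda)$, and it selects $N(\lambda)=\#\{i:|Y_i|\ge\lambda\}$ variables. Its total prediction error and the benchmark are
$$R(\lambda,\beta)=E\|\widehat\beta_\lambda-\beta\|^2=\sum_ir(\lambda,\beta_i),\qquad R^*(\beta)=\inf_{0\le\lambda\le\infty}R(\lambda,\beta).$$
Neither depends on $\Sigma$. We have $r(\lambda,0)=2\lambda\phi(\lambda)+2\bar\Phi(\lambda)$, and each coordinate has loss at most $(\lambda+|\varepsilon_i|)^2$. Hence, on $\mathcal B_\gamma$,
$$R(\lambda,\beta)\ge(n-n^\gamma)\,r(\lambda,0),\qquad R\{(2\ell)^{1/2},\beta\}=O(\ell n^\gamma). \tag{2}$$

**Definition 2** *An estimator $\widehat\beta$ has remainder $\omega$ with constant $K\ge1$ over a class of correlation matrices if*
$$E\|\widehat\beta-\beta\|^2\le KR^*(\beta)+\omega$$
*for all $\beta\in\mathcal B_\gamma$ and all $\Sigma$ in the class.*

By (2), the universal threshold has remainder $n^{\gamma+o(1)}$. A data-driven choice should improve on this, ideally to $n^{o(1)}$.

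### 2.2 The breakdown point

Up to scaling and an additive constant, the mirror-corrected criterion of Jansen (2014, equations (16) and (20)) is
$$\Delta(\lambda)=\sum_iY_i^2I(|Y_i|<\lambda)+2N(\lambda)+2g(\lambda),\qquad g(\lambda)=2n\lambda\phi(\lambda).$$
Let $\widehat\lambda$ minimize $\Delta$ over $\{|Y_1|,\ldots,|Y_n|,\infty\}$, that is, over the model sizes, and put $\widehat\beta^{\rm M}=\widehat\beta_{\widehat\lambda}$. Since $g$ decreases on $[1,\infty]$,
$$\Delta(\widehat\lambda)\le\Delta(\lambda)\quad\text{for all }\lambda\ge1. \tag{3}$$

**Theorem 1** *Let $a=\operatorname{arccosh}2=\log(2+\sqrt3)$. For every $\delta\in(0,1/4)$ there are $C$, $n_0$ and $\rho_0>0$, depending only on $\delta$ and $\gamma$, such that the following statements hold for $n\ge n_0$, $\rho\le\rho_0$ and every $\beta\in\mathcal B_\gamma$.*

1. *For all $b\ge1$ and $\Sigma\in\mathcal C(b,\rho)$,*
$$E\|\widehat\beta^{\rm M}-\beta\|^2\le(1+\delta)R^*(\beta)+Cb\ell^2+n\exp\{-(a-\delta)/\sqrt\rho\}.$$
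2. *Let $\rho\ge a^2/\ell^2$ and $\Sigma=(1-\rho)\Sigma_1+\rho\mathbf 1\mathbf 1^T$. Here $\Sigma_1$ is the identity, or any correlation matrix in which each row has at most $n^{1/4}$ entries of magnitude above $\rho^{3/4}$. Then*
$$E\|\widehat\beta^{\rm M}-\beta\|^2\ge n\exp\{-(a+\delta)/\sqrt\rho\}.$$

The proof is in Appendices A.1 and A.2. For bounded $b$, fixed $K>1$ and $\rho=c/\ell^2$, the smallest remainder of $\widehat\beta^{\rm M}$ is thus $O(\ell^2)$ when $c<a^2\approx1.734$. It is $n^{1-a/\sqrt c+o(1)}$ when $c>a^2$. For a small fixed equicorrelation, the prediction error is at least proportional to $n$.

The constant has a simple explanation. Under pure noise, the variables above $\lambda$ reduce the sum of squared residuals by about $g(\lambda)$, and the two-sided mirror charges $2g(\lambda)$. A common shift $x$ in the errors multiplies the reduction by about $\cosh(\lambda x)$. Noise therefore wins when $\lambda|x|>a$, which has probability about $\exp\{-a^2/(2\rho\lambda^2)\}$. The loss is then about $n\exp(-\lambda^2/2)$, and the largest product of these two quantities is $n\exp(-a/\sqrt\rho)$.

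## 3 Penalties on the model size

Let $\mathrm{SS}_k$ be the sum of squared residuals after keeping the $k$ observations of largest magnitude. A size-penalized estimator keeps the $\widehat k$ largest observations, where $\widehat k$ minimizes $\mathrm{SS}_k+\mathrm{pen}(k)$. The penalty is any deterministic function, and may depend on $n$, $\gamma$ and $\rho$.

**Theorem 2** *Fix $K\ge1$ and suppose that $\rho\ell/\log\ell\to\infty$. If a size-penalized estimator has remainder $\omega$ with constant $K$ over $\mathcal C(1,\rho)$, then $\omega\ge n^{\gamma-o(1)}$.*

The proof is in Appendix A.3. At this level of dependence, no calibration of the penalty improves on the exponent of the universal threshold.

## 4 The optimal remainder

### 4.1 A stopping rule based on the decay of the counts

A latent factor changes the number of large errors. Unless the factor itself comes close to the threshold, however, that number still falls rapidly as the threshold increases. The number of large true signals does not. This suggests raising the threshold until the counts stop falling rapidly. The idea is related to Tweedie's formula, which links selection bias to the slope of the log marginal density (Efron, 2011).

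Given a starting value $t$, put $h=\ell^{-1/8}$ and $\lambda_j=t+jh$, and define
$$\widehat\jmath=\min\{j\ge1:N(\lambda_{j-1})\le\ell^3N(\lambda_j)\},\qquad \widehat\beta^{\rm S}=\widehat\beta_{\lambda_{\widehat\jmath}}. \tag{4}$$
The powers of $\ell$ are chosen to keep the asymptotic analysis short. They are not recommendations for finite samples.

**Theorem 3** *Let $4\ell^{1/4}\le t\le(2\ell)^{1/2}$. As $n\to\infty$, uniformly in $t$, $b$, $\rho$, $\Sigma\in\mathcal C(b,\rho)$ and $\beta\in\mathbb R^n$,*
$$E\|\widehat\beta^{\rm S}-\beta\|^2\le\{1+o(1)\}\inf_{\lambda\ge t}R(\lambda,\beta)+Cb\ell^2+C\ell n\exp\left\{-\frac{(t-2\ell^{1/4})^2}{2\rho}\right\},$$
*where $C$ is an absolute constant. If $t=\{2(1-\gamma)\ell\}^{1/2}-1$ and $\beta\in\mathcal B_\gamma$, the infimum equals $R^*(\beta)$ for large $n$.*

The proof is in Appendix A.4. From here on, $\widehat\beta^{\rm S}$ refers to this last choice of $t$.

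### 4.2 A lower bound for all estimators

**Theorem 4** *Fix $K\ge1$. If an estimator has remainder $\omega$ with constant $K$ over $\mathcal C(b,\rho)$, then, uniformly in $b$ and $\rho$,*
$$\omega\ge\max\left\{n^{-o(1)}\min(b,n^\gamma),\ n^{1-\{1-\gamma+o(1)\}/\rho}\right\}.$$
*This holds even if the estimator is allowed to use $\Sigma$.*

The proof, in Appendix A.5, is a constrained risk argument in the spirit of Brown and Low (1996). It shows that accuracy on larger models must be paid for at $\beta=0$, which explains the role of the starting value in (4). Theorems 3 and 4 give the following result.

**Corollary 1** *Fix $K>1$, $\rho\in(0,1]$ and $\alpha\in[0,\gamma]$. The smallest remainder of any estimator over $\mathcal C(n^\alpha,\rho)$ is*
$$n^{\max\{\alpha,\ 1-(1-\gamma)/\rho\}+o(1)},$$
*and $\widehat\beta^{\rm S}$ attains it.*

For bounded $b$ and fixed $\rho$, a remainder $n^{o(1)}$ is therefore possible exactly when $\rho\le1-\gamma$.

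### 4.3 Stationary errors

A stationary sequence with bounded spectral density belongs to $\mathcal C(b,\rho)$ for a fixed $b$ and every $\rho$. Theorem 1 then gives $\widehat\beta^{\rm M}$ a remainder $O(\ell^2)$. The next result treats long memory.

**Corollary 2** *Let the errors come from a stationary normal sequence whose correlations $c_0=1,c_1,c_2,\ldots$ are convex and decrease to zero. Fix $K>1$.*

1. *If $c_j=O(j^{-\nu})$ for some $\nu>0$, then $\widehat\beta^{\rm M}$ has a remainder bounded by a power of $\ell$.*
2. *If $c_j=\{\log(j+e)\}^{-\nu}$ with $0<\nu<2$, then $E\|\widehat\beta^{\rm M}-\beta\|^2\ge n^{1-o(1)}$ for every $\beta\in\mathcal B_\gamma$.*
3. *However slowly $c_j$ decreases, $\widehat\beta^{\rm S}$ has remainder $O(\ell^2)$, with a constant depending on the sequence and on $\gamma$.*

For $1<\nu<2$, the example in part 2 satisfies Berman's condition $c_j\log j\to0$.

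*Proof.* Pólya's representation of a convex sequence is $c_j=\sum_{k\ge1}w_k(1-j/k)_+$, where the weights $w_k=k(c_{k-1}-2c_k+c_{k+1})$ are nonnegative and sum to one. The $k$th triangular kernel is the correlation function of a moving average, and its matrix has norm at most $k$. Since $\sum_{k>2j}w_k\le2c_j$, we have $\Sigma\in\mathcal C(2j,\rho)$ whenever $2c_j\le\rho\le1$.

For part 1, take $j=\lceil\ell^{3/\nu}\rceil$ and $\rho=\ell^{-2}$ in Theorem 1. For part 3, take $\rho=(1-\gamma)/2$ and a large fixed $j$ in Theorem 3.

For part 2, take $\rho=c_n$. The sequence $(c_j-\rho)_+/(1-\rho)$ is convex, so it defines a correlation matrix $\Sigma_1$, and $\Sigma=(1-\rho)\Sigma_1+\rho\mathbf 1\mathbf 1^T$. At lags above $n^{1/5}$ the entries of $\Sigma_1$ are $O(\rho)$. The second part of Theorem 1 applies, with $\rho^{-1/2}=o(\ell)$. □

# Appendices

## A Proofs of Theorems 1 to 4

The auxiliary Lemmas 1 to 4 are stated and proved in Appendix B.

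### A.1 Proof of the upper bound in Theorem 1

We may assume $\rho\ge\ell^{-2}$. Indeed, the class grows with $\rho$, and at $\rho=\ell^{-2}$ the last term of the bound is at most one.

We choose, in this order, a small $\eta>0$, a large $A$, a large $\lambda_0$, a small $\rho_0$ and a large $n_0$. The constants $c$ and $C$ may depend on $\eta$, $A$, $\lambda_0$ and $\gamma$, while those in $O(\eta)$ are absolute. Put
$$\Lambda=2\rho^{-1/4}\le2\ell^{1/2},\qquad \kappa=\frac{2-\eta}{(1+\eta)^4},\qquad a_\kappa=\operatorname{arccosh}\kappa,\qquad \omega=b\ell^2+ne^{-(a_\kappa-\eta)/\sqrt\rho}.$$
As $a_\kappa\to a$ when $\eta\to0$, it suffices to bound the prediction error by $\{1+O(\eta)\}R^*(\beta)+C\omega$.

*Step 1: comparison of loss and criterion.* Let $I_1=\{i:|\beta_i|>A\}$, with complement $I_0$. For $\lambda\ge\lambda_0$ define the nonnegative quantities
$$G(\lambda)=\sum_{I_1}(Y_i^2-2)_+I(|Y_i|<\lambda),\qquad F(\lambda)=\sum_{I_0}(Y_i^2-2)I(|Y_i|\ge\lambda).$$
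On this range, $\Delta$ differs from $\Gamma=G-F+2g$ by a term that does not depend on $\lambda$. With $L_0=\sum_{I_0}\beta_i^2+\sum_{I_1}\varepsilon_i^2$, the loss of $\widehat\beta_\lambda$ is
$$L(\lambda)=L_0+\sum_{I_1}(\beta_i^2-\varepsilon_i^2)I(|Y_i|<\lambda)+\sum_{I_0}(Y_i^2-2\beta_iY_i)I(|Y_i|\ge\lambda).$$

If $i\in I_1$ and $\varepsilon_i^2\le|\beta_i|$, the ratio of $\beta_i^2-\varepsilon_i^2$ to $(Y_i^2-2)_+$ is $1+O(A^{-1/2})$. If $i\in I_1$ and $\varepsilon_i^2>|\beta_i|$, the two differ by at most $5\varepsilon_i^4$. For selected $i\in I_0$, the ratio of $Y_i^2-2\beta_iY_i$ to $Y_i^2-2$ is $1+O(A/\lambda_0)$. Hence, for all $\lambda\ge\lambda_0$,
$$|L(\lambda)-L_0-(G+F)(\lambda)|\le\eta\,(G+F)(\lambda)+X_1, \tag{5}$$
where $X_1=5\sum_{I_1}\varepsilon_i^4I(\varepsilon_i^2>A)$ satisfies $EX_1\le\eta|I_1|\le\eta EL_0$.

Choose $\lambda^*$ with $R(\lambda^*,\beta)\le R:=R^*(\beta)+1$. By (2), $\lambda^*\ge\lambda_0$ for large $n$. Taking expectations in (5) gives
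$$(1-\eta)E\{L_0+(G+F)(\lambda^*)\}\le R,\qquad |I_1|\le2R. \tag{6}$$
Each zero coordinate contributes $2\lambda\phi(\lambda)-2\bar\Phi(\lambda)$ to $EF(\lambda)$. Thus $EF(\lambda^*)\ge(1-\eta)g(\lambda^*)$, and
$$E\Gamma(\lambda^*)\le\{1+O(\eta)\}E(G+F)(\lambda^*). \tag{7}$$

*Step 2: an envelope for $F$.* With $\xi$ as in (1), let $Q(\lambda)=n^{-1}\sum_i\cosh(\lambda\xi_i)$. This function is nondecreasing and at least one. We claim that there is a random variable $X\ge0$ with $EX\le C\omega$ such that
$$F(\lambda)\le(1+\eta)^4\min\{Q(\Lambda),\kappa\}\,g(\lambda)+X\quad\text{for all }\lambda\ge\lambda_0. \tag{8}$$

Take a grid $\lambda_0=x_0<\cdots<x_J=\Lambda$ with $g(x_{j-1})\le(1+\eta)g(x_j)$ and $J\le C\Lambda^2$. Set
$$S_j=\sum_{i\in I_0,\ |\xi_i|\le1}\min(Y_i^2,36\ell)\,I(|Y_i|\ge x_j).$$
Treating zero and nonzero $\beta_i$ separately, Lemma 2 gives
$$E(S_j\mid\xi)\le(1+\eta)g(x_j)\{Q(x_j)+n^{\gamma-1}e^{(A+1)\Lambda}\}\le(1+\eta)^2g(x_j)Q(x_j).$$
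Apply Lemma 1 conditionally on $\xi$, with $x=10\ell$. There is then an event $\Omega$ with $P(\Omega^c)\le n^{-8}$ on which $\max_i\varepsilon_i^2\le20\ell$ and
$$S_j\le(1+\eta)^3g(x_j)Q(x_j)+Cb\ell^2\quad\text{for all }j.$$
The truncation in $S_j$ is inactive on $\Omega$. As $F$ is nonincreasing, (8) holds with
$$X=(1+\eta)^3\sum_jg(x_j)\{Q(x_j)-\kappa\}_++Cb\ell^2+F(\Lambda)+\sum_{I_0}Y_i^2\{I(|\xi_i|>1)+I(\Omega^c)\}.$$

It remains to bound $EX$. For $\lambda_0\le\lambda\le\Lambda$, put $\sigma=\lambda\sqrt\rho\le2\rho^{1/4}$. By convexity, whatever the matrix $\Sigma_2$,
$$E\{Q(\lambda)-\kappa\}_+\le E\{\cosh(\sigma W)-\kappa\}_+\le2e^{\sigma^2/2}\bar\Phi(a_\kappa/\sigma-\sigma)\le Ce^{-a_\kappa^2/(2\sigma^2)}.$$
Moreover,
$$\frac{\lambda^2}2+\frac{a_\kappa^2}{2\rho\lambda^2}\ge\frac{a_\kappa}{\sqrt\rho}.$$
The first sum in $X$ therefore has expectation at most $Cn\Lambda^3e^{-a_\kappa/\sqrt\rho}\le C\omega$. Lemma 2, applied unconditionally, gives $EF(\Lambda)\le2g(\Lambda)\le C\omega$, because $\Lambda^2/2=2/\sqrt\rho$. By the Cauchy–Schwarz inequality, the last sum has expectation at most $Cn\{e^{-1/(4\rho)}+n^{-4}\}\le C\omega$. This proves the claim.

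*Step 3: the event $\widehat\lambda\ge\lambda_0$.* If $F(\lambda)\le qg(\lambda)+X$ with $1\le q<2$, then
$$(2/q-1)(G+F)(\lambda)\le\Gamma(\lambda)+2X. \tag{9}$$
Let $\mathcal E=\{Q(\Lambda)\le1+\eta\}$. On $\mathcal E$, (8) allows $q=(1+\eta)^5$. We have $\Gamma(\widehat\lambda)\le\Gamma(\lambda^*)$ by (3), and $\Gamma(\lambda^*)+2X\ge0$ everywhere by (8). Hence
$$E\{(G+F)(\widehat\lambda);\ \mathcal E,\ \widehat\lambda\ge\lambda_0\}\le\{1+O(\eta)\}E\{\Gamma(\lambda^*)+2X\}. \tag{10}$$

On $\mathcal E^c$ we use (9) with $q=2-\eta$, together with $\Gamma(\widehat\lambda)\le\Gamma(\Lambda)\le\Lambda^2|I_1|+2g(\Lambda)$. Convexity and Markov's inequality give
$$P(\mathcal E^c)\le\eta^{-2}E\{\cosh(\Lambda\sqrt\rho\,W)-1\}^2\le C\rho.$$
Therefore
$$E\{(G+F)(\widehat\lambda);\ \mathcal E^c,\ \widehat\lambda\ge\lambda_0\}\le C\sqrt\rho\,|I_1|+C\omega. \tag{11}$$
For small $\rho_0$, (5)–(7), (10) and (11) yield
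$$E\{L(\widehat\lambda);\ \widehat\lambda\ge\lambda_0\}\le\{1+O(\eta)\}R+C\omega.$$

*Step 4: the event $\widehat\lambda<\lambda_0$.* Let $d$ be the Kolmogorov distance between the empirical distribution of the $|Y_i|$ and the distribution of $|W|$. Integration by parts gives
$$|n^{-1}\Delta(\lambda)-1-r(\lambda,0)|\le Cd\qquad(0\le\lambda\le\lambda_0+1).$$
Since $r(\lambda,0)$ is strictly decreasing, (3) with $\lambda=\lambda_0+1$ shows that $\widehat\lambda<\lambda_0$ implies $d\ge c$.

The matrix $\Sigma$ has norm at most $b+n\rho$, and $Y$ differs from $\varepsilon$ in $o(n)$ coordinates. Apply Lemma 1 to the counts $\#\{i:|\varepsilon_i|\le y\}$ at finitely many $y$. This gives $P(d\ge c)\le C\exp\{-c'n/(b+n\rho)\}$ for some $c'>0$. On $\{\widehat\lambda<\lambda_0\}$ the loss is at most $\sum_i(\lambda_0+|\varepsilon_i|)^2$, whose $L_2$ norm is at most $Cn$. The contribution of this event is therefore at most
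$$Cn\{e^{-c'n/(4b)}+e^{-c'/(4\rho)}\}\le C\omega.\qquad\square$$

### A.2 Proof of the lower bound in Theorem 1

Fix a small $\eta>0$. All limits are uniform as $\rho\to0$ and $n\to\infty$. In (1), every component of $\xi$ now equals one variable $x\sim N(0,\rho)$. Put $u^2=a/\sqrt\rho$, so that $u\to\infty$ and $u^2\le\ell$. The event
$$a+\eta\le xu\le a+2\eta \tag{12}$$
has probability $\exp[-\{(a+\eta)^2+o(1)\}/(2a\sqrt\rho)]$. We condition on a value of $x$ satisfying (12).

Let $N_0(\lambda)$ count the zero coordinates with $|Y_i|\ge\lambda$, and let $F_0(\lambda)$ be the sum of $Y_i^2-2$ over them. Since $x\to0$ and $\rho u^2\to0$, a zero coordinate exceeds $\lambda\in\{u,u+1\}$ in magnitude with probability
$$p_\lambda=\{1+o(1)\}\,2\bar\Phi(\lambda)\cosh(xu).$$
In particular, $np_\lambda\ge n^{1/3}$.

For a pair with $|\Sigma_{1,ij}|\le\rho^{3/4}$, inequality (15) in two dimensions bounds the joint exceedance probability by
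$$p_\lambda^{2/(1+\rho^{3/4})}=p_\lambda^2\{1+O(\rho^{1/4})\}.$$
The other pairs contribute at most $n^{1/4}np_\lambda$ to the variance of $N_0(\lambda)$. Hence $N_0(\lambda)/(np_\lambda)\to1$ in probability, and
$$F_0(u)\ge(u^2-2)N_0(u)\ge\{\cosh(a+\eta)-o_P(1)\}\,g(u).$$
By Lemma 2, $F_0(u+1)$ has conditional expectation $O\{g(u+1)\}=o\{g(u)\}$.

Now $\cosh(a+\eta)>2$, and $Y_i^2-2\ge0$ for every observation of magnitude above $u$. So, with conditional probability tending to one,
$$\Delta(\lambda)-\Delta(u)\ge F_0(u)-F_0(u+1)-2g(u)>0\quad\text{for all }\lambda\ge u+1.$$
By (3), $\widehat\lambda<u+1$. The loss is then at least $N_0(u+1)$, which with conditional probability tending to one exceeds
$$n\bar\Phi(u+1)=n\exp[-\{a+o(1)\}/(2\sqrt\rho)].$$
Multiply by the probability of (12), and choose $\eta$ so that $a/2+(a+\eta)^2/(2a)<a+\delta$. □

### A.3 Proof of Theorem 2

Let $s=\lfloor n^\gamma\rfloor$. We may assume $\omega\le s$. Take $u=u_s$ and $v=v_s$ from Lemma 4, and let $T_1\ge T_2\ge\cdots$ be the ordered magnitudes of the observations.

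First let $\Sigma=I$, and let $\beta$ have $s$ entries equal to $v$ and all others zero. The prediction error is at most $(2K+1)s$. Consider three events:

1. the loss is at most $8(2K+1)s$;
2. $\sum_i(|Y_i|-v)_+^2\le4s$;
3. at least $s$ zero coordinates have $|Y_i|\ge u-1$.

By Markov's inequality, the first two have probabilities at least $7/8$ and $3/4-o(1)$. The third has probability tending to one, since $n\bar\Phi(u-1)/s\to\infty$. Fix an outcome in their intersection, and let $k$ be the size selected there.

A size below $s/2$ would cost at least $sv^2/2$, and a size above $2s$ at least $s(u-1)^2$. Hence $s/2\le k\le2s$. For every $k'\le s/4$, optimality of $k$ and the triangle inequality give
$$\mathrm{pen}(k)-\mathrm{pen}(k')\le\sum_{k'<j\le k}T_j^2\le\{v\sqrt{k-k'}+2\sqrt s\}^2\le(k-k')(v+4)^2. \tag{13}$$
The outer inequality is a deterministic property of the penalty.

Now let $\beta=0$ and $Y_i=(1-\rho')^{1/2}Z_i+\sqrt{\rho'}\,W$, with independent $Z_i$ and $\rho'=\min(\rho,\ell^{-1/2})$. Suppose that $\sqrt{\rho'}\,W\ge v-u+7$ and that at least $2s$ of the $Z_i$ exceed $u-1$. This has probability
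$$\exp\{-O(\log\ell/\rho')\}=n^{-o(1)}.$$
Since $\rho'u\le\sqrt2$, it implies $T_{2s}>v+4$. By (13), size $k$ is then strictly preferred to every size $k'\le s/4$, so the loss is at least $s/4$. As $R^*(0)=0$, we obtain $\omega\ge sn^{-o(1)}$. □

### A.4 Proof of Theorem 3

Write $H=\ell^{1/4}$ and $\widetilde\lambda=\lambda_{\widehat\jmath}$. Each failure of the test in (4) divides a positive count by more than $\ell^3$. Hence $\widehat\jmath\le\ell$ and $\widetilde\lambda\le\ell/2$ for large $n$. Define
$$I_1=\{i:|\beta_i|>H\},\qquad D=\{i:|\xi_i|>t-2H\},$$
and let $N_0(\lambda)$ now count the exceedances outside $I_1\cup D$.

*Selected variables.* Outside $I_1\cup D$, the conditional mean of $Y_i$ given $\xi$ has magnitude at most $t-H$, and the conditional variance is at most one. The inequality $\bar\Phi(x+y)\le e^{-xy}\bar\Phi(x)$, for $x,y\ge0$, gives
$$E\{N_0(\lambda_j)\mid\xi\}\le e^{-Hh}E\{N_0(\lambda_{j-1})\mid\xi\}.$$
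For $\rho=1$ both sides vanish.

Apply both bounds of Lemma 1 conditionally on $\xi$, with $\eta=1/2$ and $x=10\ell$. On an event $\Omega$ of probability at least $1-n^{-8}$, we have $\max_i\varepsilon_i^2\le20\ell$ and
$$N_0(\lambda_j)\le3e^{-Hh}N_0(\lambda_{j-1})+80b\ell\qquad(1\le j\le\ell).$$
At $j=\widehat\jmath$, the stopping condition gives
$$N_0(\lambda_{j-1})\le\ell^3\{N_0(\widetilde\lambda)+|I_1|+|D|\}.$$
Since $Hh=\ell^{1/8}$, it follows for large $n$ that $N_0(\widetilde\lambda)\le\ell^{-2}(|I_1|+|D|)+160b\ell$. On $\Omega$, the loss from selected variables is therefore at most
$$\sum_{I_1}\varepsilon_i^2+20|I_1|/\ell+40\ell|D|+Cb\ell^2. \tag{14}$$

*Omitted variables.* Fix $\lambda\in[t,\ell]$, and let $j\ge0$ be the first index with $\lambda_j\ge\lambda$. If $\widehat\jmath\le j+1$, then $\widetilde\lambda\le\lambda+2h$. Otherwise the test failed at $j+1$, so that $N(\lambda+2h)\le\ell^{-3}N(\lambda)$. On $\Omega$, each omitted variable has $\beta_i^2\le\ell^2$. In both cases, the loss from omitted variables is thus at most
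$$\sum_i\beta_i^2I(|Y_i|<\lambda+2h)+N(\lambda)/\ell.$$
For $\lambda>\ell$ it is at most $\sum_i\beta_i^2I(|Y_i|<\lambda)$.

Add this bound to (14) and take expectations. By Lemma 3, the terms not involving $D$ or $b$ sum to at most $\{1+o(1)\}R(\lambda,\beta)$. Furthermore,
$$E|D|\le n\exp\{-(t-2H)^2/(2\rho)\}.$$
The loss never exceeds $\sum_i(\ell+|\varepsilon_i|)^2$, so $\Omega^c$ contributes $o(1)$. Taking the infimum over $\lambda\ge t$ proves the inequality.

Finally, let $t=\{2(1-\gamma)\ell\}^{1/2}-1$ and $\beta\in\mathcal B_\gamma$. By (2), every $\lambda<t$ has $R(\lambda,\beta)\ge n^\gamma e^{c\sqrt\ell}$ for some $c>0$. For large $n$ this exceeds the prediction error of the universal threshold. □

### A.5 Proof of Theorem 4

Take $(k,\varrho)$ equal to either $(\lfloor n^\gamma\rfloor,\rho)$ or $(\lfloor\min(b,n^\gamma)\rfloor,1)$. Form $\lfloor n/k\rfloor$ disjoint blocks of size $k$. Within block $B$, set
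$$\varepsilon_i=(1-\varrho)^{1/2}Z_i+\varrho^{1/2}W_B,$$
where all $Z_i$ and $W_B$ are independent standard normal variables. Any remaining errors are independent. Both choices give $\Sigma\in\mathcal C(b,\rho)$; for the second, take $\Sigma_1=\Sigma_2=\Sigma$.

With $v=v_k$ from Lemma 4, we show that $\omega\ge n\bar\Phi(v/\sqrt\varrho)$. The right side is at most $k$, so we may assume $\omega\le k$.

At $\beta=v\mathbf 1_B$ the prediction error is then at most $(2K+1)k$. By Markov's inequality, the event
$$\mathcal E_B=\Big\{\sum_{i\in B}\widehat\beta_i^2\ge kv^2/4\Big\}$$
has probability at least $1/2$ for large $n$. The observations under this $\beta$ are obtained from those under $\beta=0$ by shifting $W_B$ by $v/\sqrt\varrho$. By the Neyman–Pearson lemma, $\mathcal E_B$ has probability at least $\bar\Phi(v/\sqrt\varrho)$ under $\beta=0$.

Summing the loss at $\beta=0$ over the blocks gives
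$$\omega\ge\lfloor n/k\rfloor\,\frac{kv^2}{4}\,\bar\Phi(v/\sqrt\varrho)\ge n\bar\Phi(v/\sqrt\varrho)=n(k/n)^{\{1+o(1)\}/\varrho}.$$
The two choices of $(k,\varrho)$ give the two bounds. □

## B Auxiliary lemmas

We use the following special case of Theorem 1 of Chen et al. (2015). Let $Z$ be a centred normal vector with unit variances, whose covariance matrix has largest eigenvalue at most $b$. Then, for nonnegative measurable functions $f_i$,
$$E\prod_if_i(Z_i)\le\prod_i\{Ef_i(Z_i)^b\}^{1/b}. \tag{15}$$

**Lemma 1** *For such a vector $Z$, let $S=\sum_if_i(Z_i)$ with $0\le f_i\le M$. For $0<\eta\le1$ and $x>0$, each of the events*
$$S>(1+\eta)ES+bMx/\eta,\qquad S<(1-\eta)ES-bMx/\eta$$
*has probability at most $e^{-x}$.*

*Proof.* Convexity and $e^{\pm\eta}-1\le\pm\eta+\eta^2$ give $Ee^{\pm\eta f_i/M}\le\exp\{(\pm\eta+\eta^2)Ef_i/M\}$. By (15),
$$E\exp\{\pm\eta S/(bM)\}\le\exp\{(\pm\eta+\eta^2)ES/(bM)\}.$$
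Markov's inequality completes the proof. □

**Lemma 2** *Given $A,\eta>0$, there is a $\lambda_0$ with the following property. If $\lambda\ge\lambda_0$ and $V\sim N(\theta,\tau^2)$ with $|\theta|\le A+1$ and $0<\tau\le1$, then*
$$E\{V^2I(|V|\ge\lambda)\}\le(1+\eta)\,2\lambda\phi(\lambda)\cosh(\theta\lambda).$$

*Proof.* Where $|y-\theta|\ge1$, the density of $V$ is at most $\phi(y-\theta)$. For $\lambda\ge A+2$ and $z\ge0$, the density of $|V|$ at $\lambda+z$ is therefore at most
$$2\phi(\lambda+z)\cosh\{\theta(\lambda+z)\}\le2\phi(\lambda)\cosh(\theta\lambda)\,e^{-(\lambda-A-1)z}.$$
Finally, $\int_0^\infty(\lambda+z)^2e^{-(\lambda-A-1)z}\,dz\sim\lambda$ as $\lambda\to\infty$. □

**Lemma 3** *Let $H=\ell^{1/4}$, $h=\ell^{-1/8}$ and $p(\lambda)=P(|v+W|<\lambda)$. Uniformly in $v\in\mathbb R$ and $\lambda\ge4H$, for large $n$,*
$$v^2p(\lambda)+I(|v|>H)\le\{1+o(1)\}\,r(\lambda,v),\qquad 1-p(\lambda)\le2r(\lambda,v).$$
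*If also $\lambda\le\ell$, the first bound holds with $p(\lambda+2h)$ in place of $p(\lambda)$.*

*Proof.* We have $r(\lambda,v)=v^2p(\lambda)+E\{W^2I(|v+W|\ge\lambda)\}$. For $|v|\le H$, the first bound is immediate, and the second holds because selection forces $|W|\ge1$. For $|v|>H$, both follow from
$$E\{W^2I(|v+W|<\lambda)\}\le Hp(\lambda)+E\{W^2I(W^2>H)\}\le v^2p(\lambda)/H+o(1).$$

For the last statement, put $x=|v|-\lambda$ and distinguish three cases.

1. If $x\le0$, then $p(\lambda)\ge1/3$ and $p(\lambda+2h)-p(\lambda)\le4h$.
2. If $0<x\le\log\ell$, then $p(\lambda)\ge c\phi(x)/(1+x)$ for an absolute $c>0$, while $p(\lambda+2h)-p(\lambda)\le4h\phi(x)e^{2hx}$.
3. If $x>\log\ell$, then $|v|>H$ and $v^2p(\lambda+2h)\le(\ell+x)^2\bar\Phi(x-1)=o(1)$.

In the first two cases $p(\lambda+2h)=\{1+o(1)\}p(\lambda)$. In the third, the term is negligible beside the indicator. □

**Lemma 4** *For $1\le k\le n^\gamma$, put $u_k=\{2\log(n/k)\}^{1/2}$ and $v_k=u_k+3(\log\ell)^{1/2}$. If $\beta$ has $k$ entries equal to $v_k$ and all others zero, then $R^*(\beta)\le2k$ for large $n$, uniformly in $k$.*

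*Proof.* Use the threshold $u_k+1$. The zero coordinates contribute $O(ku_ke^{-u_k})=o(k)$. Each other coordinate contributes at most $1+v_k^2\,\bar\Phi\{3(\log\ell)^{1/2}-1\}=1+o(1)$. □

## References

Abramovich, F., Benjamini, Y., Donoho, D. L., and Johnstone, I. M. (2006). Adapting to unknown sparsity by controlling the false discovery rate. *Annals of Statistics*, 34:584–653.

Berman, S. M. (1964). Limit theorems for the maximum term in stationary sequences. *Annals of Mathematical Statistics*, 35:502–516.

Birgé, L. and Massart, P. (2007). Minimal penalties for Gaussian model selection. *Probability Theory and Related Fields*, 138:33–73.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics*, 24:2524–2535.

Chen, W.-K., Dafnis, N., and Paouris, G. (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics*, 280:643–689.

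Deledalle, C.-A., Peyré, G., and Fadili, J. (2013). Stein consistent risk estimator (SCORE) for hard thresholding. arXiv:1301.5874.

Efron, B. (2007). Correlation and large-scale simultaneous significance testing. *Journal of the American Statistical Association*, 102:93–103.

Efron, B. (2011). Tweedie's formula and selection bias. *Journal of the American Statistical Association*, 106:1602–1614.

Finner, H., Dickhaus, T., and Roters, M. (2007). Dependency and false discovery rate: Asymptotics. *Annals of Statistics*, 35:1432–1455.

Han, Q. and Zhang, C.-H. (2026). Empirical Bayes for correlated Gaussian sequence model. arXiv:2607.03596.

Jansen, M. (2014). Information criteria for variable selection under sparsity. *Biometrika*, 101:37–55. Numbering follows the October 2013 manuscript.

Jiang, W. and Zhang, C.-H. (2013). Adaptive threshold estimation by FDR. arXiv:1312.7840.

Johnstone, I. M. (1999). Wavelet shrinkage for correlated data and inverse problems: Adaptivity results. *Statistica Sinica*, 9:51–83.

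Johnstone, I. M. and Silverman, B. W. (1997). Wavelet threshold estimators for data with correlated noise. *Journal of the Royal Statistical Society, Series B*, 59:319–351.

Kotekal, S. and Gao, C. (2023). Sparsity meets correlation in Gaussian sequence model. arXiv:2312.09356.
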